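# Winning Streaks Explain Diversity Collapse in REINFORCE and GRPO

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the collapse theorem of Dang et al. (2025). In a bandit with several equally good arms, REINFORCE and GRPO without KL regularization almost surely bring the probability of the most likely good arm arbitrarily close to 1. Our proof tracks the *odds* of that arm. An update that rewards no other arm adds at least a fixed amount to these odds, and arbitrarily long streaks of such updates must occur. The argument uses no martingales, variance bounds, couplings, or induction on the number of arms. It covers both algorithms at once and holds for every step size, whereas the original theorem assumes a small one. For GRPO, a few more lines give convergence to one fixed arm.

## 1 Introduction

A reasoning model benefits from repeated sampling only if its attempts differ. Dang et al. (2025) show that finetuning erodes this diversity, and they explain the role of reinforcement learning (RL) with a bandit that has $K$ good arms and one bad arm. Their main theorem ("Collapse to Deterministic Policy", Appendix C.3) concerns REINFORCE and GRPO with a sufficiently small step size and no KL penalty. It states that the policy $p^{(t)}$ satisfies

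$$\limsup_{t\to\infty}\ \max_{i\in[K]} p_i^{(t)}=1\qquad\text{almost surely.}$$

Their proof introduces a class of self-enforcing stochastic update rules and uses five lemmas. Two show that the bad arm's probability vanishes, and two check drift and second-moment conditions. The fifth handles two good arms with a stopped submartingale, then inducts on $K$ by coupling bandits of different sizes. This raises a question:

> *Do we need to understand a typical update in order to prove collapse?*

We do not. A statement about a limit superior can be proved from rare stretches of training, as long as they are certain to occur. We use stretches in which only the leading arm is rewarded. This has two benefits:

- **A Simpler Proof.** Three elementary observations suffice for both algorithms and all $K$. We never compute the mean or variance of an update, and we do not need the bad arm's probability to vanish.
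- **A Stronger Statement.** The step size is arbitrary. For GRPO, the limit superior is also a limit.

We fix the setting in §3, prove the collapse theorem in §4.1, and prove the refinement for GRPO in §4.2. Neither proof relies on a cited result.

## 2 Related Works

**Collapse among equally rewarded outcomes:** The closest work is Dang et al. (2025). We reuse two observations from their treatment of the bad arm: the sum of the logits is conserved, and the bad logit never rises. Later work studies related statements. Sinha et al. (2026) analyze probability ratios under gradient flow, and d'Aliberti et al. (2026) obtain a winner-take-all limit for an idealized flow with a unique initial leader. Lochab et al. (2026) study the expected change of log-ratios under GRPO. Huang et al. (2026) give a high-probability concentration result over a finite window, under scale assumptions on the learning rate. We know of no other proof of the almost-sure theorem for the sampled updates.

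**Streaks in urns and policy gradients:** Strongly reinforced urns eventually draw only one color (Davis, 1990). One way to prove such results is to give the leading color a uniformly positive chance of winning *forever*; see Launay (2012, proof of Proposition 2.4). Our §4.2 adapts that argument. In RL, Chung et al. (2021) and Mei et al. (2021) study paths on which one action is always sampled, under the names committal behavior and committal rate. Infinite streaks cannot prove the theorem for REINFORCE, which samples every arm infinitely often (Robertson et al., 2025). We use finite streaks, with the textbook principle that an event with a uniformly positive chance on each attempt eventually happens (D. Williams, 1991, §10.11). Our contribution is to reduce the collapse theorem to this principle through an additive bound on the odds.

## 3 Preliminaries and Setup

### 3.1 Bandit, REINFORCE, and GRPO

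We use the setting of Dang et al. (2025) with KL coefficient zero. The arms in $[K]=\{1,\dots,K\}$ are *good* and pay 1. The arm $b=K+1$ is *bad* and pays 0. Logits $\theta\in\mathbb R^{K+1}$ define the policy $p_i=e^{\theta_i}/\sum_j e^{\theta_j}$, so $\nabla_\theta\log p_i=\mathbf e_i-p$, where $\mathbf e_i$ is the $i$-th basis vector. Fix any initial logits $\theta^{(0)}$ and any step size $\eta>0$.

**REINFORCE** (R. J. Williams, 1992) draws one arm $I\sim p$, and we set $G=1$ for this algorithm. If $I$ is bad, the step is *idle* and $\theta$ is unchanged. Otherwise,

$$\theta\leftarrow\theta+\eta\,(\mathbf e_I-p).\tag{1}$$

**GRPO** (Shao et al., 2024) draws $G\ge2$ independent arms $I_1,\dots,I_G\sim p$. (With one sample it would never update.) Their rewards $r_g$ have mean $\mu$ and standard deviation $\sigma=\sqrt{\mu(1-\mu)}$. If $\sigma=0$, the step is *idle*. Otherwise,

$$\theta\leftarrow\theta+\frac{\eta}{G}\sum_{g=1}^G\frac{r_g-\mu}{\sigma}\,(\mathbf e_{I_g}-p)\;=\;\theta+\eta\sigma\,(u-\mathbf e_b),\tag{2}$$

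where $u$ is the empirical distribution of the good samples. The equality holds because the weights $(r_g-\mu)/(G\sigma)$ total $\mu(1-\mu)/\sigma=\sigma$ over the good samples and $-\sigma$ over the bad ones. In (2), both $\mu$ and $1-\mu$ are at least $1/G$, so $\sigma\ge1/G$.

### 3.2 Leaders, Odds, and Wins

At every $\theta$, a step is non-idle with positive probability. Since idle steps leave $\theta$ unchanged, each wait for a non-idle step is almost surely finite. Deleting the idle steps therefore only removes consecutive repetitions from the sequence of policies, which affects neither limits nor limits superior. **From now on, $t$ counts only non-idle steps.**

The *leader* $\ell$ at time $t$ is the most likely good arm, with ties broken by index. Its probability and its *odds* are

$$m_t=\max_{i\in[K]}p_i^{(t)},\qquad R_t=\frac{m_t}{1-m_t}=\frac{e^{\theta_\ell^{(t)}}}{\sum_{j\ne\ell}e^{\theta_j^{(t)}}}<\infty .$$

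The step from $t$ to $t+1$ is a *win* if every good arm sampled in it is the leader.

## 4 Diversity Collapse from Winning Streaks

### 4.1 Finite Streaks Force Collapse

**Theorem 1 (Collapse at Every Step Size).** *For REINFORCE or GRPO without KL regularization, with any $\eta>0$ and any $\theta^{(0)}$, almost surely*

$$\limsup_{t\to\infty}\ \max_{i\in[K]}p_i^{(t)}=1 .$$

*Proof.* Let $c=\eta/G$. Lemmas 2–4 below give a constant $\delta>0$ such that each win adds at least $c\delta$ to $R_t$, and each step is a win with probability at least $\delta^G$ given the past.

Fix $n$ and divide time into blocks of $n$ steps. The probability that none of the first $k$ blocks consists entirely of wins is at most $(1-\delta^{Gn})^k$, which tends to 0. So almost surely some block does, and at its end $R_t\ge nc\delta$. This holds for every $n$, and each $R_t$ is finite. Hence $\limsup_t R_t=\infty$ almost surely, which means $\limsup_t m_t=1$. ∎

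**Lemma 2 (The Leader Is Never Rare).** *There is a constant $\delta>0$, depending only on $\theta^{(0)}$, such that $m_t\ge\delta$ for all $t$.*

*Proof.* Updates (1) and (2) preserve $\sum_j\theta_j$ and never raise $\theta_b$. They therefore never lower the average $\bar\theta$ of the good logits. Thus $\theta_b-\theta_\ell\le\theta_b-\bar\theta\le\theta_b^{(0)}-\bar\theta^{(0)}$ at all times, and

$$\frac1{m_t}=\sum_{j=1}^{K+1}e^{\theta_j^{(t)}-\theta_\ell^{(t)}}\le K+e^{\theta_b^{(0)}-\bar\theta^{(0)}}=:\frac1\delta .\qquad∎$$

**Lemma 3 (A Win Raises the Odds).** *After a win, the leader is unchanged and $R_{t+1}\ge R_t+c\delta$.*

*Proof.* In a win, $\theta_\ell$ rises by $\eta(1-m_t)$ under (1) and by $\eta\sigma$ under (2). Both amounts are at least $c(1-m_t)$, and no other logit rises. So $\ell$ still leads, and $e^x\ge1+x$ gives

$$R_{t+1}\ge R_t\,e^{c(1-m_t)}\ge R_t+c(1-m_t)R_t=R_t+c\,m_t\ge R_t+c\delta .\qquad∎$$

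**Lemma 4 (Wins Are Never Rare).** *Given the past, the step from $t$ to $t+1$ is a win with probability at least $m_t^G\ge\delta^G$.*

*Proof.* Whether a step is idle depends only on its rewards, so condition on these as well. The good samples, at most $G$ in number, are then independent draws from $p^{(t)}$ conditioned on $[K]$. Each is the leader with probability $m_t/(1-p_b^{(t)})\ge m_t$. ∎

This completes the proof of the collapse theorem.

### 4.2 GRPO Settles on One Arm

Under GRPO, the gain in the leader's logit does not shrink as $m_t$ approaches 1. A streak can then last forever, as in an exponentially reinforced urn.

**Theorem 5 (Convergence of GRPO).** *For GRPO without KL regularization, with any $\eta>0$ and any $\theta^{(0)}$, there is almost surely a good arm $i$ with $p_i^{(t)}\to1$.*

*Proof.* By (2) and $\eta\sigma\ge c$, a win multiplies the odds by at least $e^c$. The odds are always at least $\delta$ by Lemma 2, so after $k$ consecutive wins they are at least $\delta e^{ck}$. By Lemma 4, the next step is then a win with probability at least

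$$m_t^G=(1+1/R_t)^{-G}\ge\exp\!\big(-Ge^{-ck}/\delta\big).$$

Multiplying over $k\ge0$ shows that, given any history, all remaining steps are wins with probability at least

$$\rho=\exp\!\Big(-\frac{G}{\delta(1-e^{-c})}\Big)>0 .$$

Apply this bound at time 0 and after each step that is not a win. The probability of at least $n$ such steps is at most $(1-\rho)^n$, so almost surely there are finitely many. From some time on, the leader is therefore fixed and its odds tend to infinity. ∎

## 5 Discussion

The collapse theorem follows from a lower bound on the leader's probability and the fact that rewarding the leader alone raises its odds. Neither property needs a small step size or an initial imbalance among the good arms.

Like the original statement, Theorem 1 is qualitative. Waiting for an unbroken streak gives only an exponential bound in $1/\varepsilon$ on the expected number of updates needed to reach $m_t\ge1-\varepsilon$. Drift and variance estimates remain relevant for finding realistic rates. Theorem 5 is specific to GRPO, and we do not claim that REINFORCE converges to a fixed arm.
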